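# A SHORT PROOF OF THE CESÀRO CRITERION FOR ASYMPTOTIC NORMALITY OF STANDARDIZED SAMPLE MEANS

Claude

*Autonomous unpublished manuscript*

One elementary estimate of a characteristic function, with an error bound depending only on the marginal distributions, proves the theorem of Majumdar and Majumdar on the joint asymptotic Normality of two standardized sample means, as well as the extension to $k$ samples that they conjectured.

**1. Introduction and Results.** We consider two random samples, of possibly different sizes, in which observations with the same index may be dependent. Suppose that, for $i=1,2$,

$$X_{i,1},X_{i,2},\ldots \text{ have a common distribution, with mean } \mu_i \text{ and variance } \sigma_i^2\in(0,\infty), \tag{1}$$

and that

$$\text{the random vectors } (X_{1,j},X_{2,j}),\ j\ge 1, \text{ are independent.} \tag{2}$$

Write $\alpha=(n_1,n_2)$ for the pair of sample sizes. A limit in $\alpha$ is taken as $\min(n_1,n_2)\to\infty$, with no restriction on $n_1/n_2$. The standardized observations and sample means are

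$$U_{i,j}=\frac{X_{i,j}-\mu_i}{\sigma_i},\qquad Y^{(i)}_{n_i}=\frac1{\sqrt{n_i}}\sum_{j=1}^{n_i}U_{i,j},\qquad Y_\alpha=\big(Y^{(1)}_{n_1},Y^{(2)}_{n_2}\big). \tag{3}$$

With $\overline X_{i,n_i}$ denoting the mean of the $i$th sample, the two sample pivot is

$$W_\alpha=\frac{(\overline X_{1,n_1}-\mu_1)-(\overline X_{2,n_2}-\mu_2)}{\sqrt{\sigma_1^2/n_1+\sigma_2^2/n_2}}=\langle v_\alpha,Y_\alpha\rangle, \tag{4}$$

where $v_\alpha$ is the unit vector in the direction of $(\sigma_1/\sqrt{n_1},-\sigma_2/\sqrt{n_2})$. Let $\rho_j=\mathrm E(U_{1,j}U_{2,j})$ be the correlation within the $j$th pair, and put

$$r_n=\frac1n\sum_{j=1}^n\rho_j,\qquad \overline\rho_\alpha=\frac1{\sqrt{n_1n_2}}\sum_{j=1}^{\min(n_1,n_2)}\rho_j. \tag{5}$$

By (2), $\overline\rho_\alpha$ is the covariance of the two coordinates of $Y_\alpha$. With $\Phi$ denoting the standard Normal distribution, the four conditions of interest are

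$$\lim_\alpha\overline\rho_\alpha=0, \tag{6}$$

$$\lim_n r_n=0, \tag{7}$$

$$Y_\alpha \text{ converges in distribution to } \Phi\times\Phi, \tag{8}$$

$$W_\alpha \text{ converges in distribution to } \Phi. \tag{9}$$

**Theorem 1** [Majumdar and Majumdar (2017a, Theorem 1)] Under (1) and (2), each of the conditions (6)–(9) implies the other three.

In that paper these conditions are numbered (17), (18), (9), and (19), respectively.

**Remark 1** The original proof is the only one we have found in the literature; the companion paper [Majumdar and Majumdar (2017b)] quotes the result. That proof treats equal sample sizes first, by a subsequential Lindeberg theorem. It reaches unequal sizes through tightness, equicontinuity, and a case analysis along subnets on which $n_1/n_2$ converges in $[0,\infty]$. It could be shortened by quoting the Lindeberg–Feller theorem for triangular arrays [Durrett (2019, Theorem 3.4.10)]. On top of that theorem, one would then verify Lindeberg's condition and, for necessity, extract subsequences along which the variances converge.

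We instead compare $Y_\alpha$ with the Normal distribution having *the same covariance matrix as $Y_\alpha$*. The comparison holds whether or not that matrix converges or is singular, so it gives necessity and sufficiency together. It needs no central limit theorem, no Lindeberg condition, and no extraction of convergent subsequences or subnets. Beyond Taylor's formula, Jensen's inequality, and dominated convergence, we quote only Lévy's continuity theorem for sequences. //

**Remark 2** The ingredients are classical, and our contribution is their arrangement. Comparing two products factor by factor through a Taylor expansion is the textbook approach to the central limit theorem [Billingsley (1995, Sections 26 and 27)]. Error bounds in terms of $\sum_j\mathrm E\min(Z_j^2,|Z_j|^3)$ go back at least to Osipov (1966). Raič (2018) similarly uses Jensen's inequality to absorb variance terms into a sum of this kind. The bound $|x+y|\le2\max(|x|,|y|)$, which separates the two samples, is also used in the original proof, where it is credited to Kundu, Majumdar, and Mukherjee (2000). //

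Section 2 proves Theorem 1 and its $k$ sample version [Proposition 1]. Appendices A.1 and A.2 prove the standard facts we use.

**2. Proofs.** Let $\psi_\alpha(t)=\mathrm E\exp(\imath\langle t,Y_\alpha\rangle)$, $t=(t_1,t_2)$, be the characteristic function (CF) of $Y_\alpha$. We deduce Theorem 1 from the following lemma, and then prove the lemma.

**Lemma 1** Under (1) and (2), uniformly for $t$ in any bounded set,

$$\lim_\alpha\Big|\psi_\alpha(t)-\exp\Big(-\tfrac12\|t\|^2-t_1t_2\,\overline\rho_\alpha\Big)\Big|=0. \tag{10}$$

<u>Proof of **(6) ⇔ (7)**:</u> By (5), $r_n=\overline\rho_{(n,n)}$ and $|\overline\rho_\alpha|\le|r_{\min(n_1,n_2)}|$. $\square$

<u>Proof of **(6) ⇒ (8) and (9)**:</u> By (6) and Lemma 1, $\psi_\alpha(t)\to e^{-\|t\|^2/2}$ uniformly on bounded sets. Since $\|v_\alpha\|=1$, it follows that the CF of $W_\alpha$ at $u$, namely $\psi_\alpha(uv_\alpha)$, tends to $e^{-u^2/2}$. Lemma A.1 now gives both (8) and (9). $\square$

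<u>Proof of **(8) or (9) ⇒ (7)**:</u> The vector $v=v_{(n,n)}=(\sigma_1,-\sigma_2)/\sqrt{\sigma_1^2+\sigma_2^2}$ does not depend on $n$. Since $\psi_{(n,n)}(v)=\mathrm E\exp(\imath W_{(n,n)})$, either of (8) and (9) implies $\psi_{(n,n)}(v)\to e^{-1/2}$. By Lemma 1,

$$\exp\Big(-\frac12+\frac{\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\,r_n\Big)\to e^{-1/2}.$$

Taking logarithms gives (7). $\square$

<u>Proof of Lemma 1</u> Let $g(x)=x^2\min(1,|x|)$. If $Z$ has mean $0$ and finite variance $\tau$, then Lemma A.2(a) and (b), with Jensen's inequality, give

$$\big|\mathrm Ee^{\imath Z}-(1-\tau/2)\big|\le\mathrm Eg(Z),\qquad 1-\tau/2\le e^{-\tau/2}\le\mathrm Ee^{-Z^2/2}\le1-\tau/2+\mathrm Eg(Z).$$

Hence

$$\big|\mathrm Ee^{\imath Z}-e^{-\tau/2}\big|\le2\,\mathrm Eg(Z). \tag{11}$$

Let $\|t\|\le c$, and write $\langle t,Y_\alpha\rangle=\sum_jZ_j$, where

$$Z_j=\sum_{i:\,n_i\ge j}\frac{t_iU_{i,j}}{\sqrt{n_i}},\qquad 1\le j\le\max_i n_i.$$

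The $Z_j$ are centered and, by (2), independent. Their variances $\tau_j$ therefore add up to $\operatorname{Var}\langle t,Y_\alpha\rangle=\|t\|^2+2t_1t_2\overline\rho_\alpha$. Since $g(x)$ is an increasing function of $|x|$,

$$g(x+y)\le g\big(2\max(|x|,|y|)\big)\le g(2x)+g(2y). \tag{12}$$

Using Lemma A.2(c) with (11), and then (12) with (1), we bound the absolute value in (10):

$$\begin{aligned}
\Big|\prod_j\mathrm Ee^{\imath Z_j}-\prod_je^{-\tau_j/2}\Big|
&\le2\sum_j\mathrm Eg(Z_j)\le2\sum_i n_i\,\mathrm Eg\Big(\frac{2cU_{i,1}}{\sqrt{n_i}}\Big)\\
&=8c^2\sum_i\mathrm E\Big[U_{i,1}^2\min\Big(1,\frac{2c|U_{i,1}|}{\sqrt{n_i}}\Big)\Big].
\end{aligned} \tag{13}$$

The last expression is free of $t$, and it tends to $0$ by dominated convergence because $\mathrm EU_{i,1}^2=1$. $\square$

This completes the proof of Theorem 1. The same argument settles the conjecture in Remark 6 of Majumdar and Majumdar (2017a), and gives its converse.

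**Proposition 1** Fix $k\ge2$. Suppose that (1) holds for $i=1,\ldots,k$ and that the vectors $(X_{1,j},\ldots,X_{k,j})$, $j\ge1$, are independent. Then $Y_\alpha=(Y^{(1)}_{n_1},\ldots,Y^{(k)}_{n_k})$ converges in distribution to $\Phi\times\cdots\times\Phi$ as $\min_in_i\to\infty$ if and only if

$$\lim_n\frac1n\sum_{j=1}^n\mathrm E(U_{i,j}U_{l,j})=0\quad\text{for all } i\ne l. \tag{14}$$

<u>Proof of Proposition 1</u> For necessity, apply Theorem 1 to each pair of coordinates. For sufficiency, replace (12) by $g(\sum_ix_i)\le\sum_ig(kx_i)$. For $\|t\|\le c$, the estimate (13) becomes

$$\Big|\psi_\alpha(t)-\exp\Big(-\tfrac12\operatorname{Var}\langle t,Y_\alpha\rangle\Big)\Big|\le2k^2c^2\sum_{i=1}^k\mathrm E\Big[U_{i,1}^2\min\Big(1,\frac{kc|U_{i,1}|}{\sqrt{n_i}}\Big)\Big]\to0.$$

By (14) and the implication (7) ⇒ (6), the covariance of any two distinct coordinates of $Y_\alpha$ tends to $0$. Thus $\operatorname{Var}\langle t,Y_\alpha\rangle\to\|t\|^2$, and Lemma A.1 applies. $\square$

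**A.1. Multiple sequences.** Lévy's continuity theorem [Dudley (1989, Theorem 9.8.2)] states that a sequence of probability measures on $\mathbb R^d$ converges weakly to a probability measure $Q$ if their CFs converge pointwise to the CF of $Q$. It extends at once to several indices.

**Lemma A.1** Let $V_\alpha$, $\alpha\in\mathbb N^k$, be random vectors in $\mathbb R^d$ whose CFs converge pointwise to the CF of $Q$ as all coordinates of $\alpha$ tend to infinity. Then $V_\alpha$ converges in distribution to $Q$.

<u>Proof of Lemma A.1</u> Otherwise there are a bounded continuous $f$, an $\epsilon>0$, and, for each $m$, an index $\alpha_m$ with all coordinates at least $m$, such that $|\mathrm Ef(V_{\alpha_m})-\int f\,dQ|\ge\epsilon$. The sequence $V_{\alpha_m}$ contradicts Lévy's theorem. $\square$

**A.2. Elementary inequalities.** As before, $g(x)=x^2\min(1,|x|)$.

**Lemma A.2** For real $x$, and for complex $z_1,\ldots,z_N,w_1,\ldots,w_N$ of modulus at most $1$,

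(a) $|e^{\imath x}-1-\imath x+x^2/2|\le g(x)$;

(b) $e^{-x^2/2}-1+x^2/2\le g(x)$;

(c) $|\prod_jz_j-\prod_jw_j|\le\sum_j|z_j-w_j|$.

<u>Proof of Lemma A.2</u> Taylor's formula bounds the left sides of (a) and (b) by $|x|^3/6$ and $x^4/8$, respectively, which suffices for $|x|\le1$. For $|x|>1$, use $|e^{\imath x}-1-\imath x|\le x^2/2$ and $e^{-x^2/2}\le1$. For (c), replace $z_j$ by $w_j$ one index at a time; the $j$th replacement changes the product by at most $|z_j-w_j|$. $\square$

**References**

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Dudley, R. M. (1989). *Real Analysis and Probability*. Wadsworth & Brooks/Cole.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Kundu, S., Majumdar, S., and Mukherjee, K. (2000). Central limit theorems revisited. *Statist. Probab. Lett.* **47**, 265–275.

Majumdar, R. and Majumdar, S. (2017a). Necessary and sufficient condition for asymptotic Normality of standardized sample means. arXiv:1710.07275.

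Majumdar, R. and Majumdar, S. (2017b). On asymptotic standard Normality of the two sample pivot. arXiv:1710.08051.

Osipov, L. V. (1966). Refinement of Lindeberg's theorem. *Theory Probab. Appl.* **11**, 299–302.

Raič, M. (2018). A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268.
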